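# A short proof that multicommodity flow characterises rapid mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sinclair showed that the mixing rate of a finite reversible Markov chain is governed by a multicommodity flow problem: a flow of low cost forces a large spectral gap, and a chain that mixes quickly supports a flow of low cost. This paper gives a short, self-contained proof of both directions, which uses neither conductance and Cheeger's inequality nor pointwise estimates of transition probabilities.

The main simplification is in the second direction. For an ergodic reversible chain with resistance $\rho$ and mixing time $\tau$ (to variation distance $1/4$), a single rerouting step gives $\rho\le\tau+\rho/2$. Hence $\rho\le2\tau$, in place of Sinclair's $\rho\le16\tau$, and the constant 2 cannot be reduced. In the first direction, both of Sinclair's eigenvalue bounds are read off from one eigenfunction with their original constants. For the bound that involves path lengths, this only trims the classical argument.

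## 1 Summary

A reversible Markov chain with stationary distribution $\pi$ can be regarded as a network, in which the capacity of a transition is the probability that the stationary chain makes it in a given step. Suppose that $\pi(x)\pi(y)$ units of a separate commodity must be shipped from each state $x$ to each other state $y$. The cost $\rho(f)$ of a flow $f$ is the largest ratio of load to capacity on any edge. A second cost, $\overline\rho(f)$, weights each path by its length. The infimum of $\rho(f)$ over all flows is the *resistance* $\rho$.

The central result of Sinclair's paper [11] is that this problem captures the mixing rate. For a finite ergodic reversible chain with second eigenvalue $\lambda_1$ and mixing time $\tau$, and for any flow $f$, it comprises the three inequalities

$$\lambda_1\le1-\frac1{\overline\rho(f)},\qquad \lambda_1\le1-\frac1{8\rho(f)^2},\qquad \rho\le16\tau .$$

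These are Theorem 5′, Corollary 4′ and Theorem 8 of [11]. We prove all three from first principles, the last with 2 in place of 16. We do not revisit the applications in [11], or its approximate max-flow min-cut theorem.

The first inequality modifies a bound of Diaconis and Stroock [4], and has recently been refined by Chen, Guo, Vigoda and Yang [3]. Its usual proof consists of the variational formula for $\lambda_1$ and one application of Cauchy-Schwarz along each path. In Section 2 we drop the formula but keep that application, and we claim no new idea for this inequality.

The second inequality goes back to Jerrum and Sinclair [6, 12]. It is derived in [11] by passing from flows to cuts, and then from cuts to eigenvalues by the discrete Cheeger inequality. We obtain it directly, by summing the increments of the signed square of an eigenfunction along the paths. Signed powers were used in this way by Matoušek [8] to transfer Poincaré inequalities between exponents, and the closing Cauchy-Schwarz step is the one familiar from proofs of Cheeger's inequality. No cuts or level sets are needed.

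The third inequality is the subject of Section 3. Sinclair's proof, which also appears in Guruswami's survey [5], first establishes that $P^{2\tau}(x,y)\ge\pi(y)/8$ for all $x,y$, and then routes along trajectories conditioned on their endpoints. The closest later work is that of Baral, Kleinberg, Martin, Rogers, Wilson and Zhang [2] on oblivious routing. They run walks from both source and destination, join them where their terminal distributions overlap, and renormalise. Their result is stated for unweighted graphs, and in the present setting their method gives $\rho\le4\tau$. Other links between mixing and flows may be found in [1, Chapter 4], [7] and [9].

These two proofs make the walks deliver all of the demand, and so must bound from below either a transition probability or an overlap. We do neither. We run the chain for $\tau$ steps, unconditioned, and accept whatever it delivers. At most a quarter of the demand at each state is left over, and this remainder can be sent through a random intermediate state using *any* flow, at half the cost of that flow. Thus $\rho\le\tau+\rho/2$.

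The use of trajectories is Sinclair's, and the random intermediate state is the device of Valiant and Brebner [13]. Repeated routing of a residual demand is also familiar from flow algorithms, for example [10]. Combining these ideas to bound the resistance in terms of itself appears to be new, as does the sharp constant.

Section 4 is not needed for the three inequalities. There we use the construction of [2] to show that cost $2\tau$ can be attained with paths of length at most $2\tau$, and we state the resulting characterisation of rapid mixing.

## 2 Bounds on the spectral gap

Throughout, $P$ is an irreducible transition matrix on a finite set $X$ with at least two elements. It is reversible with respect to the distribution $\pi$, meaning that

$$Q(x,y)=\pi(x)P(x,y)$$

is symmetric. The eigenvalues of $P$ are then real, and we write $\lambda_1<1$ for the second largest. An *edge* is an ordered pair $e=(u,v)$ with $Q(e)>0$.

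A *flow* $f$ assigns non-negative weights to simple directed paths so that, for all $x\ne y$, the paths from $x$ to $y$ have total weight $\pi(x)\pi(y)$. Flows exist because $P$ is irreducible. Writing $|p|$ for the number of edges in $p$, put

$$f(e)=\sum_{p\ni e}f(p),\qquad \overline f(e)=\sum_{p\ni e}f(p)|p|,$$

$$\rho(f)=\max_e\frac{f(e)}{Q(e)},\qquad \overline\rho(f)=\max_e\frac{\overline f(e)}{Q(e)} .$$

We call $f(e)$ the *load* on $e$, and set $\rho=\inf_f\rho(f)$ and $\overline\rho=\inf_f\overline\rho(f)$. Both are finite.

**Theorem 1** *Every flow $f$ in a finite irreducible reversible chain satisfies*

$$\text{(i)}\quad\lambda_1\le1-\frac1{\overline\rho(f)},\qquad\qquad\text{(ii)}\quad\lambda_1\le1-\frac1{8\rho(f)^2}.$$

**Proof:** For a function $g$ on $X$ and a path or edge $p$ from $x$ to $y$, write $\nabla g(p)=g(y)-g(x)$. Thus $\nabla g(p)=\sum_{e\in p}\nabla g(e)$.

Choose a real $\psi$ with $P\psi=\lambda_1\psi$ and $\sum_x\pi(x)\psi(x)^2=1$. Since $\pi P=\pi$ and $\lambda_1\ne1$, we have $\sum_x\pi(x)\psi(x)=0$. Expanding the squares therefore gives

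$$\sum_pf(p)\nabla\psi(p)^2=2,\qquad\sum_eQ(e)\nabla\psi(e)^2=2(1-\lambda_1).\tag{1}$$

(i) By (1) and Cauchy-Schwarz along each path,

$$2\le\sum_pf(p)|p|\sum_{e\in p}\nabla\psi(e)^2=\sum_e\overline f(e)\nabla\psi(e)^2\le2\overline\rho(f)(1-\lambda_1).$$

(ii) All real $a,b$ satisfy

$$\tfrac12(a-b)^2\le\bigl|\,a|a|-b|b|\,\bigr|\le|a-b|\,(|a|+|b|).$$

Indeed, the middle term equals the right-hand one when $ab\ge0$, and equals $a^2+b^2$ otherwise. Taking $g=\psi|\psi|$, we obtain from (1)

$$1\le\sum_pf(p)|\nabla g(p)|\le\sum_ef(e)|\nabla g(e)|\le\rho(f)\sum_{e=(u,v)}Q(e)\,|\nabla\psi(e)|\,\bigl(|\psi(u)|+|\psi(v)|\bigr).$$

Both marginals of $Q$ equal $\pi$, so $\sum_{u,v}Q(u,v)(|\psi(u)|+|\psi(v)|)^2\le4$. By Cauchy-Schwarz and (1), the last sum in the display is at most $2\sqrt{2(1-\lambda_1)}$. Squaring gives (ii). $\square$

**Remark:** If $\ell(f)$ is the greatest length of a path of positive weight, then $\overline\rho(f)\le\rho(f)\ell(f)$, so (i) gives $\lambda_1\le1-1/(\rho(f)\ell(f))$. Canonical paths are flows with one path for each pair of states. Hence Theorem 1 also contains Theorem 5 and Corollaries 4, 6 and 6′ of [11]. $\square$

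## 3 Bounds on the resistance

With $a^+=\max\{a,0\}$, the variation distance from equilibrium after $t$ steps from $x$ is

$$\Delta_x(t)=\tfrac12\sum_y|P^t(x,y)-\pi(y)|=\sum_y\bigl(\pi(y)-P^t(x,y)\bigr)^+ .$$

Let $\Delta(t)=\max_x\Delta_x(t)$. For an ergodic (that is, aperiodic) chain, the *mixing time* $\tau$ is the least $t$ such that $\Delta(t')\le1/4$ for all $t'\ge t$.

When constructing a flow we may use paths that are not simple, counting loads with multiplicity, and we may deliver more than is demanded. Erasing cycles and discarding the excess then produces a flow, without increasing any load or path length. A state reaches itself by the empty path, at no cost.

**Theorem 2** *If a finite irreducible reversible chain has $\Delta(t)\le\epsilon<\frac12$, then*

$$\rho\le\frac t{1-2\epsilon}.$$

*In particular, $\rho\le2\tau$ when the chain is ergodic.*

**Proof:** Give each $t$-step path the probability that the stationary chain follows it. This delivers $\pi(x)P^t(x,y)$ units from $x$ to $y$. It puts load $tQ(e)$ on each edge $e$, since each step crosses $e$ with probability $Q(e)$.

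The shortfall

$$D(x,y)=\bigl(\pi(x)\pi(y)-\pi(x)P^t(x,y)\bigr)^+$$

is symmetric by reversibility, and its row sums are $\pi(x)\Delta_x(t)$. Hence

$$\sum_yD(x,y)\le\epsilon\pi(x),\qquad\sum_xD(x,y)\le\epsilon\pi(y).\tag{2}$$

Now let $f$ be any flow. For every $z$, send a fraction $\pi(z)$ of $D(x,y)$ from $x$ to $z$ and on from $z$ to $y$, dividing each leg among paths in the same proportions as $f$. By (2), the first legs from $x$ to $z$ amount to at most $\epsilon\pi(x)\pi(z)$, so all the first legs together put load at most $\epsilon f(e)$ on $e$. The same holds for the second legs.

All demands are now met, with load at most $tQ(e)+2\epsilon f(e)$ on $e$. Thus $\rho\le t+2\epsilon\rho(f)$, and taking the infimum over $f$ gives $\rho\le t+2\epsilon\rho$. Since $\rho$ is finite, the bound follows. For the last assertion, take $t=\tau$ and $\epsilon=1/4$. $\square$

**Remarks:** (a) Equality can hold at $t=1$ for every $\epsilon\in[0,\frac12)$. Let $X=\{0,1\}$ and $P(0,1)=P(1,0)=\frac12-\epsilon$. Then $\Delta(1)=\epsilon$, and the only flow sends $\frac14$ along an edge of capacity $\frac14(1-2\epsilon)$, so $\rho=1/(1-2\epsilon)$. For $\epsilon=\frac14$ we have $\tau=1$ and $\rho=2$. Hence no smaller constant is possible in $\rho\le2\tau$.

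(b) Sinclair also notes that $\rho\le t/(1-\delta)$ whenever $|P^t(x,y)-\pi(y)|\le\delta\pi(y)$ for all $x,y$, where $\delta<1$. This hypothesis implies $\Delta(t)\le\delta/2$, so his bound is a special case of Theorem 2. $\square$

## 4 Path lengths and rapid mixing

The proof of Theorem 2 says nothing about path lengths, whereas Sinclair's construction also yields $\overline\rho=O(\tau^2)$. We can recover this at no extra cost in load by choosing the intermediate state as in [2], but only for the shortfall.

**Theorem 3** *If a finite irreducible reversible chain has $\Delta(t)\le\epsilon<\frac12$, then it supports a flow $f$ with*

$$\rho(f)\le\frac t{1-2\epsilon},\qquad\ell(f)\le2t,\qquad\overline\rho(f)\le\frac{1+2\epsilon}{1-2\epsilon}\,t^2 .$$

*In particular, $\overline\rho\le3\tau^2$ when the chain is ergodic.*

**Proof:** Begin with the weighted $t$-step paths of the previous proof, leaving the same shortfall $D$. The distributions $P^t(x,\cdot)$ and $P^t(y,\cdot)$ are within variation distance $2\epsilon$ of each other, so

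$$M_{xy}=\sum_z\min\{P^t(x,z),P^t(y,z)\}\ge1-2\epsilon .$$

Send a fraction $\min\{P^t(x,z),P^t(y,z)\}/M_{xy}$ of $D(x,y)$ by way of $z$, and put $c=\epsilon/(1-2\epsilon)$. By (2), the first legs from $x$ to $z$ amount to at most $c\,\pi(x)P^t(x,z)$. Likewise, the second legs from $z$ to $y$ amount to at most $c\,\pi(y)P^t(y,z)=c\,\pi(z)P^t(z,y)$.

Each family of legs can therefore be carried by the weighted $t$-step paths scaled by $c$, with load at most $ctQ(e)$ on $e$. In all, $e$ receives at most $tQ(e)$ from paths of length $t$ and at most $2ctQ(e)$ from paths of length $2t$. Hence $\rho(f)\le(1+2c)t$ and $\overline\rho(f)\le(1+4c)t^2$, which are the stated bounds. $\square$

To pass from $\lambda_1$ back to $\tau$, one must control the negative eigenvalues. The usual remedy is to replace $P$ by $\frac12(I+P)$, which has none.

**Corollary 4** *Suppose that a finite irreducible reversible chain has no negative eigenvalue, and let $L=\ln\bigl(2/\sqrt{\min_x\pi(x)}\bigr)$. Then*

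$$\rho/2\le\tau\le\lceil8\rho^2L\rceil\qquad\text{and}\qquad\sqrt{\overline\rho/3}\le\tau\le\lceil\overline\rho L\rceil .$$

**Proof:** Such a chain is ergodic, so Theorems 2 and 3 give the lower bounds.

For the upper bounds we recall the standard estimate of [4]. The function $h=\mathbf 1_x/\pi(x)-1$ has mean zero under $\pi$, and reversibility gives $P^th(y)=P^t(x,y)/\pi(y)-1$. As $P$ is self-adjoint on $L^2(\pi)$ with no negative eigenvalue,

$$2\Delta_x(t)=\|P^th\|_{L^1(\pi)}\le\|P^th\|_{L^2(\pi)}\le\lambda_1^t\|h\|_{L^2(\pi)}\le e^{-(1-\lambda_1)t}\pi(x)^{-1/2}.$$

The right-hand side is at most $\frac12$ once $t\ge L/(1-\lambda_1)$. Finally, Theorem 1 gives $1/(1-\lambda_1)\le\min\{\overline\rho,8\rho^2\}$. $\square$

Consequently, in a family of such chains with $L$ polynomially bounded in the problem size, the mixing time is polynomially bounded if and only if the resistance is.
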